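# Hardness of Proper Reconstruction of Generalized Depth-3 Circuits with Bounded Top Fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized depth-3 circuit is a sum of $k$ gates, each a product of linear functions times a polynomial in at most $\rho$ linear functions. We call $\rho$ the *width*. Karnin and Shpilka showed that for constant $k$, polylogarithmic $\rho$ and small finite fields, such circuits of degree $d$ can be reconstructed in quasi-polynomial time. Their output has a larger width than their input. We prove that a multiplicative loss in the width is unavoidable.

1. Given a circuit with three gates and width $\rho$, it is NP-hard to find an equivalent circuit of width $(2-\epsilon)\rho$ with any fixed number of gates. In characteristic zero this holds for every large enough constant $\rho$, whatever the degree of the output. Over any finite field other than $\mathbb F_2$ it holds for outputs of degree $\mathrm{poly}(d)$, starting from $\rho=O(\log^2 d)$.
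2. For a large constant $k$, if the output must also have $k$ gates, then even width $\Omega(\sqrt k)\cdot\rho$ is NP-hard to achieve. This holds in characteristic zero for large constant $\rho$. It also holds over finite fields of large enough polynomial size, for outputs of degree $\mathrm{poly}(d)$, starting from $\rho=O(\log d)$.

In the other direction, we show that over finite fields the Karnin–Shpilka algorithm can be refined to give width $k\rho+\mathrm{polylog}(d)$.

Our main tool is a rank bound whose error term does not depend on the width. If a product of linear functions is a sum of a constant number of generalized gates, then it almost coincides with one of the gates outside that gate's own nonlinear term.

## 1 Introduction

In the reconstruction problem we may query a polynomial $f$ that is promised to have a circuit in some class, and we must output a circuit for $f$. An algorithm is *proper* if its output lies in the same class. The algorithm of Karnin and Shpilka [KS09] for generalized depth-3 circuits is almost proper: it preserves the top fan-in and the degree, and loses in just one parameter. In this work we ask how much of this loss is necessary.

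### 1.1 Generalized depth-3 circuits

A $\Sigma\Pi\Sigma(k,d,\rho)$ circuit is a sum of at most $k$ gates of degree at most $d$,

$$f=\sum_{j}G_j,\qquad G_j=P_j\cdot h_j ,$$

where $P_j$ is a product of linear functions and the *nonlinear term* $h_j$ is a polynomial in at most $\rho$ linear functions. We call $\rho$ the *width*. Width zero gives ordinary depth-3 circuits.

For constant $k$ and a finite field $\mathbb F$, the algorithm of [KS09] reconstructs an $n$-variate $\Sigma\Pi\Sigma(k,d,\rho)$ circuit in time $\mathrm{poly}(n)\cdot\exp(\log|\mathbb F|\cdot\mathrm{poly}(\rho,\log d))$. It merges gates that are close to each other, and so its output may have width as large as $(\rho+1)\cdot\mathrm{polylog}(d)$.

### 1.2 Statement of our results

We reduce from 3-dimensional matching (3DM), which is NP-complete [Kar72]. An instance of size $N$ is a set of triples in $[N]^3$. A *matching* is a set of $N$ of these triples in which every value occurs once in each coordinate.

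All fields are finite or of characteristic zero. To *construct* a polynomial means to output a polynomial time procedure that evaluates it, also at points over extension fields. In characteristic zero our polynomials have rational coefficients.

The first theorem shows that a factor of two is lost already for three gates, and that a constant number of extra gates does not help.

**Theorem 1.** *For every $K\ge3$ and $0<\epsilon<1$ there is a constant $C$ such that the following holds over every field $\mathbb F\ne\mathbb F_2$. Given a 3DM instance of size $N\geq 2$ and integers $D\ge 2$ and $\rho\ge C\log N\log D$, one can construct in time $\mathrm{poly}(N,\rho)$ a polynomial $f$ in at most $2\rho$ variables such that:*

1. *If there is a matching then $f$ has a $\Sigma\Pi\Sigma(3,d,\rho)$ circuit over $\mathbb F$, with $d\le(N\rho)^C$.*
2. *Otherwise $f$ has no $\Sigma\Pi\Sigma(K,D,(2-\epsilon)\rho)$ circuit, even over the algebraic closure $\overline{\mathbb F}$.*

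*If $|\mathbb F|>N$ then $\rho\ge C\log D$ suffices. In characteristic zero $\rho\ge C$ suffices, and item 2 holds for all $D$.*

A polynomial in $2\rho$ variables is a single gate of width $2\rho$, so for these instances the factor two is exact. The second theorem shows that the loss must grow with the top fan-in.

**Theorem 2.** *For all integers $\gamma\ge1$ and $k\ge48\gamma$ there is a constant $C$ such that the following holds. Given a 3DM instance of size $N\geq2$, a field with $|\mathbb F|\ge N^C$, and integers $D\ge2$ and $\rho\ge C\log D$, one can construct in time $\mathrm{poly}(N,\rho)$ a polynomial $f$ in at most $k\rho$ variables such that:*

1. *If there is a matching then $f$ has a $\Sigma\Pi\Sigma(k,d,\rho)$ circuit over $\mathbb F$, with $d\le(N\rho)^C$.*
2. *Otherwise every $\Sigma\Pi\Sigma(k',D,\gamma\rho)$ circuit for $f$ over $\overline{\mathbb F}$ has $k'\ge k^2/(450\gamma^2)$. In particular, $k'>k$ when $\gamma\le\sqrt k/22$.*

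*In characteristic zero $\rho\ge C$ suffices, and item 2 holds for all $D$.*

When $\rho$ is constant, $f$ has a constant number of variables and polynomial degree. Thus in characteristic zero both gap problems are NP-hard even when $f$ is given by its full list of coefficients.

We complement the lower bounds with an algorithm that uses [KS09] as a subroutine.

**Theorem 3.** *Let $k$ be a constant and $\mathbb F$ a finite field. Given black-box access to an $n$-variate $\Sigma\Pi\Sigma(k,d,\rho)$ circuit, one can find an equivalent $\Sigma\Pi\Sigma(k,d,k\rho+\mathrm{polylog}(d))$ circuit in time $\mathrm{poly}(n)\cdot\exp(\mathrm{poly}(\rho,\log d,\log|\mathbb F|))$. If $\mathbb F$ is small then the queries and the output are over an extension field of size $\mathrm{poly}(d)$.*

**Corollary 4.** *Assume that NP is not contained in randomized quasi-polynomial time. Consider a reconstruction algorithm for $\Sigma\Pi\Sigma(k,d,\rho)$ circuits over finite fields, with the running time of Theorem 3, whose output has degree $\mathrm{poly}(d)$ and width at most $\gamma\rho+\mathrm{polylog}(d)$.*

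1. *If $k\ge3$ and the output has $O(1)$ gates then $\gamma\ge2$. This holds even if the algorithm works over only one fixed field $\mathbb F\neq\mathbb F_2$.*
2. *If the output has at most $k$ gates then $\gamma\ge\sqrt k/22-2$.*

So, under this assumption, the best coefficient of $\rho$ for algorithms that preserve the top fan-in and the degree lies between $\Omega(\sqrt k)$ and $k$.

Theorem 1 of [KS09] describes the loss in width as additive and polylogarithmic, while the bound proved there (Lemma 4.21) is the multiplicative one quoted above. Corollary 4 shows that a bound $\rho+\mathrm{polylog}(d)$, with an exponent independent of $\rho$, cannot be expected.

Our hard instances have width at least a large constant, so they say nothing about ordinary depth-3 circuits as inputs. We also leave open the case $k=2$, the field $\mathbb F_2$, and the gap between $\sqrt k$ and $k$.

### 1.3 Related works

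Shpilka [Shp09] gave a reconstruction algorithm for two gates over finite fields, which [KS09] extended to any constant number of gates. Sinha [Sin16, Sin22] gave polynomial time algorithms for two gates. Saraf and Shringi [SS25] handled three gates over $\mathbb R$ and $\mathbb C$. Saraf, Shringi and Varadarajan [SSV25] handled any constant number of gates over these fields and in large characteristic. The last two algorithms also output generalized circuits. For multilinear circuits of bounded top fan-in there are proper polynomial time algorithms [KS09, BSV21, PSV24].

The hardness results for depth-3 circuits that we know of require unbounded top fan-in. They include the NP-hardness of tensor rank [Hås90] and the cryptographic hardness of PAC learning [KSh09]. We are not aware of an earlier hardness result for generalized circuits of bounded top fan-in.

Rank bounds for depth-3 identities were introduced by Dvir and Shpilka [DS07]. We use those of Saxena and Seshadhri [SS13]. The version for generalized gates [KS08] has an additional term $k\rho$. In our instances this term exceeds the number of variables, so that version gives no information.

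The combinatorial problem inside our reduction is to recover a table from its line sums. The NP-hardness of such problems is well known [IJ94, GGP99, DO06]. We need a gap version, which we prove directly. The pair formed by the even and the odd vertices of a cube, which we use twice, is the standard switching component of discrete tomography.

### 1.4 Our techniques

**Gluing is hard:** An important step in [Shp09, KS09] recovers a product of $d$ linear functions from its restrictions to $100\log d$ independent hyperplanes. With somewhat fewer hyperplanes $\varphi_1=0,\dots,\varphi_m=0$, finding a consistent product becomes NP-hard. On the other hand, it is easy to find a consistent *polynomial* $T(\bar x,\bar w)$.

**Forcing a circuit to glue:** Let $s=\prod_z\varphi_z(\bar w)$. We take two products of linear functions $U_A,U_B$ in $\bar w$ and new variables $\bar u$, which agree modulo $s$, and set

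$$f=U\cdot T,\qquad U=\frac{U_A-U_B}{s}.$$

If $P$ is a product of linear functions with $P\equiv T \pmod s$ then

$$f=P\cdot U+U_A\cdot\frac{T-P}{s}-U_B\cdot\frac{T-P}{s}. \tag{1}$$

These are three gates, and no nonlinear term involves both $\bar u$ and $\bar x$. For the converse we show that in any circuit with few gates, some gate spends its nonlinear term on $\bar u$. The linear factors of this gate must then solve the gluing problem on many of the hyperplanes.

**A rank bound for a single gate:** The difficulty in the converse is that the nonlinear terms may be in arbitrary position, and together they involve all the variables. We restrict $f$ to subspaces on which it becomes a product of linear functions. We then eliminate all the nonlinear terms at once by evaluating on a generic grid, and apply the ordinary rank bound. The grid is in the spirit of the cube argument for number-on-the-forehead protocols [BNS92].

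### 1.5 Organization

Section 2 contains notation and the results that we quote. In Section 3 we prove the rank bound for a single gate. In Section 4 we construct hard gluing instances. Section 5 proves Theorems 1 and 2 and Corollary 4, and Section 6 proves Theorem 3.

## 2 Preliminaries

Linear functions may have constant terms. A *space* is a linear space of linear functions that contains the constants. Dimension and linear independence are always taken modulo the constants.

For a space $V$ we denote by $\mathbb F[V]$ the ring of polynomials in the functions of $V$. Every linear factor of a nonzero element of $\mathbb F[V]$ lies in $V$. Each gate $G=P\cdot h$ comes with a space $V$, of dimension at most the width, such that $h\in\mathbb F[V]$.

For a non-constant linear function $\sigma$ and a nonzero rational function $g$, let $\mathrm{mult}_\sigma(g)\in\mathbb Z$ be the multiplicity of $\sigma$ in $g$. We say that $g$ and $g'$ *agree outside* a space $W$ if $\mathrm{mult}_\sigma(g)=\mathrm{mult}_\sigma(g')$ for all $\sigma\notin W$.

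A vanishing sum of nonzero terms is *minimal* if no nonempty proper subsum vanishes. Every vanishing sum of nonzero terms can be partitioned into minimal ones.

For $D\ge2$ let $\theta(D)=1$ in characteristic zero, and $\theta(D)=\log D$ otherwise. Logarithms are in base two.

**Theorem 2.1** ([SS13, DSW14])**.** *Consider a minimal vanishing sum of at most $k$ products of linear functions, each of degree at most $D$. There is a space of dimension $O_k(\theta(D))$ outside which all the terms agree.*

Theorem 5 of [SS13] gives the bound $3k^2\log(2D)$ over every field. Over $\mathbb C$, a bound depending only on $k$ follows from Theorem 4 of [SS13] and the high dimensional Sylvester–Gallai theorem [DSW14, Theorem 1.14]. This covers every field of characteristic zero, as the coefficients of a circuit generate a field that embeds in $\mathbb C$.

The next two results are used only in Section 6.

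**Theorem 2.2** ([KS08], see [KS09, Theorem 2.3])**.** *Consider a minimal vanishing sum of at most $k$ gates of degree at most $d$ and width at most $\rho$. There is a space of dimension $O(k^3\log d)+k\rho$ that contains the spaces of all the gates, and outside which all the gates agree.*

**Theorem 2.3** ([KS09, Theorem 1 and Lemma 4.21])**.** *Let $k$ be a constant and let $\mathbb F$ be finite with $|\mathbb F|=\Omega(d^5)$. Given black-box access to an $n$-variate $\Sigma\Pi\Sigma(k,d,\rho)$ circuit, one can find an equivalent $\Sigma\Pi\Sigma(k,d,(\rho+1)\mathrm{polylog}(d))$ circuit in time $\mathrm{poly}(n)\cdot\exp(\log|\mathbb F|\cdot\mathrm{poly}(\rho,\log d))$.*

## 3 A Rank Bound for a Single Gate

In this section we prove our main structural lemma. Note that it places no restriction on the dimensions of the spaces $V_j$.

**Lemma 3.1.** *For every $k$ there is a constant $C_k$ such that the following holds over every field. Let $\Phi\neq0$ be a product of linear functions. Assume that $\Phi$ is a sum of at most $k$ nonzero gates $G_j=P_jh_j$ of degree at most $D$, where $h_j\in\mathbb F[V_j]$. Then there are an index $j$ and a space $W\supseteq V_j$ such that*

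$$\dim W\le\dim V_j+C_k\,\theta(D)$$

*and $G_j$ agrees with $\Phi$ outside $W$.*

*Proof.* We may assume that there are exactly $k$ gates. Let $\nu=(k+1)^k$. Let $R=O_k(\theta(D))$ be an integer larger than the bound of Theorem 2.1 for $\nu\cdot\nu!$ terms of degree $(k+2)\nu D$.

We prove the lemma with $4k^2R$ in place of $C_k\theta(D)$. If it fails, then for every $j$ there is a set $J_j$ of $4k^2R$ linear functions, independent modulo $V_j$, such that $\mathrm{mult}_\sigma(G_j)\ne\mathrm{mult}_\sigma(\Phi)$ for all $\sigma\in J_j$.

**Step 1: Choosing directions.** Pick subsets $I_j\subseteq J_j$ of size $2R$, uniformly and independently, and let

$$X_j=V_j+\mathrm{span}\Big(\bigcup_{i\ne j}I_i\Big).$$

The space $X_j$ does not depend on $I_j$, and it contains at most $2kR$ elements of $J_j$. Hence the expectation of $\sum_j|I_j\cap X_j|$ is at most $k\cdot 2R\cdot 2kR/(4k^2R)=R$. Fix a choice for which this sum is at most $R$, and delete $I_j\cap X_j$ from each $I_j$. The spaces $X_j$ can only shrink. So now $|I_j|\ge R$ and $I_j\cap X_j=\emptyset$ for every $j$. In particular, no two elements of $I=\bigcup_jI_j$ are proportional.

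Let $E_j$ be the vector space of directions along which all functions of $X_j$ are constant. A function in $I_j$ is constant along $E_i$ for $i\ne j$, and is not constant along $E_j$.

**Step 2: Normalizing.** Let

$$\Gamma=\prod_{i=1}^k\prod_{\sigma\in I_i}\sigma^{\mathrm{mult}_\sigma(G_i)},\qquad \Psi=\Phi/\Gamma .$$

Then $\mathrm{mult}_\sigma(\Psi)\ne0$ for every $\sigma\in I$. Let $P'_j$ be obtained from $P_j$ by removing all factors proportional to elements of $I$. No element of $I_j$ divides $h_j$, so $G_j/\Gamma=P'_j\,g_j$, where $g_j$ is $h_j$ times a Laurent monomial in $\bigcup_{i\ne j}I_i$. Thus

$$\Psi=\sum_{j=1}^kP'_j\,g_j ,$$

and each $g_j$ is invariant under translations by $E_j$.

**Step 3: Eliminating the nonlinear terms.** Let $y$ be a generic point of the ambient space. For $j\in[k]$ and $a\in[k+1]$ let $e_{j,a}$ be a generic vector of $E_j$. That is, the coordinates of $y$, and those of each $e_{j,a}$ in a basis of $E_j$, are new variables. For $\alpha\in[k+1]^k$ put

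$$y^\alpha=y+\sum_{j=1}^k e_{j,\alpha_j}.$$

We look for coefficients $c_\alpha$ such that, for every $j$ and every axis-parallel line $\mathcal L$ of the grid $[k+1]^k$ in direction $j$,

$$\sum_{\alpha\in\mathcal L}c_\alpha\,P'_j(y^\alpha)=0 .$$

These are $k(k+1)^{k-1}<\nu$ homogeneous equations in $\nu$ unknowns. By Cramer's rule there is a nonzero solution in which each $c_\alpha$ is zero or, up to sign, a minor of the system. So $c_\alpha$ is a signed sum of at most $\nu!$ products, each of fewer than $\nu$ polynomials $P'_j(y^\beta)$.

As $g_j(y^\alpha)$ does not depend on $\alpha_j$, we get $\sum_\alpha c_\alpha P'_j(y^\alpha)g_j(y^\alpha)=0$ for every $j$. Therefore

$$\sum_\alpha c_\alpha\,\Psi(y^\alpha)=0. \tag{2}$$

**Step 4: Applying the rank bound.** Expand the minors in (2) and multiply by $\prod_\alpha\Gamma(y^\alpha)$. This gives a vanishing sum of at most $\nu\cdot\nu!$ nonzero products of linear functions, of degree at most $(k+2)\nu D$. Partition it into minimal vanishing sums.

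Suppose that one part contains terms coming from $\alpha$ and from $\alpha'$, where $\alpha_i\ne\alpha'_i$. For $\sigma\in I_i$ consider the linear function $\sigma(y^\alpha)=\sigma(y+e_{i,\alpha_i})$. If it is proportional to some $\tau(y^\beta)$ then, setting all the $e_{j,a}$ to zero, we see that $\tau$ is proportional to $\sigma$. Hence it divides no $P'_j(y^\beta)$. It is also not proportional to $\sigma(y^{\alpha'})$, because $\sigma$ is not constant along $E_i$. So its multiplicity is zero in $\Psi(y^{\alpha'})$ and nonzero in $\Psi(y^\alpha)$.

The two terms thus have different multiplicities at $|I_i|\ge R$ independent linear functions, contradicting Theorem 2.1. Hence each part comes from a single $\alpha$. It follows that $c_\alpha\Psi(y^\alpha)=0$ for every $\alpha$, which is impossible since some $c_\alpha$ is nonzero. □

## 4 Hard Instances of Gluing

In this section we encode 3DM as the problem of gluing hyperplane restrictions into a product of linear functions. We first work with integer tables and then translate to polynomials.

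### 4.1 Tables with prescribed line sums

Fix a 3DM instance of size $N$. Choose integers $2\le b\le N$ and $a\geq 1$ with $b^a\ge N$. Put $r=3a+1$ and let $m\ge r$. Let $\Sigma=\Sigma_0\cup\{*\}$, where $|\Sigma_0|=b$ and $0,1\in\Sigma_0$. Define

$$\Omega=\{(v,Y)\;:\;v\in\Sigma^m,\ Y\subseteq[m],\ |Y|=3a\}.$$

A *table* is a function $e:\Omega\to\mathbb Z$. A *line in direction $z\in[m]$* is obtained by fixing $Y$ and all coordinates of $v$ except $v_z$.

**Lemma 4.1.** *In time $\mathrm{poly}(|\Omega|)$ one can compute a table $e_0$, with entries in $[-N,N]$ and nonnegative line sums, such that:*

1. *If there is a matching, then some nonnegative table has the same line sums as $e_0$ in all $m$ directions.*
2. *If some nonnegative table has the same line sums as $e_0$ in $r$ of the directions, then there is a matching.*

*Proof.* Identify $[N]$ with a subset of $\Sigma_0^a$, so that the triples are strings in $\Sigma_0^{3a}$. Assign an interval $[\mathrm{lo}(v),\mathrm{hi}(v)]$ to every $v\in\Sigma^{3a}$ as follows.

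- A string without stars gets $[0,1]$ if it is one of the triples, and $[0,0]$ otherwise.
- The strings $(p,*^a,*^a)$, $(*^a,p,*^a)$ and $(*^a,*^a,p)$, for $p\in[N]$, get $[1,1]$.
- All other strings get $[-N,N]$.

Call $\delta:\Sigma^{3a}\to\mathbb Z$ *null* if all its line sums are zero. The values of a null function on $\Sigma_0^{3a}$ are arbitrary, and they determine the other values. Indeed, if $v$ has $i$ stars then $\delta(v)$ is $(-1)^i$ times the sum of $\delta$ over all ways of replacing the stars by symbols of $\Sigma_0$. Hence there is a null $\delta$ with $\mathrm{lo}\le\delta\le\mathrm{hi}$ if and only if there is a matching.

For a null $\delta$ define

$$e_\delta(v,Y)=\begin{cases}\delta(v_Y)-\mathrm{lo}(v_Y)&\text{if $v_{[m]\setminus Y}$ is a 0/1 string of even weight,}\\ \mathrm{hi}(v_Y)-\delta(v_Y)&\text{if it is a 0/1 string of odd weight,}\\ 0&\text{otherwise.}\end{cases}$$

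The line sums of $e_\delta$ do not depend on $\delta$. For a direction in $Y$ this is because $\delta$ is null. For a direction outside $Y$, the two occurrences of $\delta$ cancel.

Let $e_0$ be the table for $\delta=0$. Its line sums are nonnegative, because $\mathrm{hi}\ge0$, $\mathrm{hi}\ge\mathrm{lo}$, and every line sum of $\mathrm{lo}$ is at most zero. To see the last point, consider a line containing a string with $\mathrm{lo}=1$. It contains at most $b\le N$ such strings, and also a string with an odd number of stars, for which $\mathrm{lo}=-N$.

If there is a matching then the corresponding $e_\delta$ is nonnegative. This proves item 1.

For item 2, let $e$ be such a table, and write its $r$ directions as $Y\cup\{z\}$. For $v\in\Sigma^Y$ let $\delta(v)=e((v,\bar0),Y)+\mathrm{lo}(v)$, where $\bar 0$ fills the coordinates outside $Y$. The line sums in the directions of $Y$ show that $\delta$ is null. The line sums in direction $z$ give $0\le e((v,\bar0),Y)\le\mathrm{hi}(v)-\mathrm{lo}(v)$. So $\mathrm{lo}\le\delta\le\mathrm{hi}$, and there is a matching. □

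### 4.2 Gluing systems

Let $\bar w$ be a set of *auxiliary variables* and let $y$ be one more variable. A *monic product* is a product of factors $y+p(\bar w)$, where the $p$ are linear functions. We write it as $Q(y)$, omitting $\bar w$.

**Definition 4.2.** *An $(m,r)$-gluing system for a 3DM instance consists of non-constant, pairwise non-proportional linear functions $\varphi_1,\dots,\varphi_m$ of $\bar w$, and monic products $t_1,\dots,t_m,A,B$, with the following properties. Here $s=\prod_z\varphi_z$.*

- *(G1) If there is a matching, then some monic product $Q$ over $\mathbb F$ satisfies $Q\equiv t_z \pmod{\varphi_z}$ for all $z$.*
- *(G2) If there is no matching, then no monic product over $\overline{\mathbb F}$ satisfies this congruence for $r$ values of $z$.*
- *(G3) $A\equiv B\pmod s$ and $A(0)=0$. Moreover, $B(0)/s$ is a product of linear functions that is not divisible by any $\varphi_z$.*

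*A lift in the variables $\bar x$ is a polynomial $T(\bar x,\bar w)$ such that $T\equiv T_z\pmod{\varphi_z}$ for all $z$, where $T_z=\prod_{x\in\bar x}t_z(x)$.*

We give two constructions. The first uses independent hyperplanes and works over small fields.

**Lemma 4.3.** *If $|\mathbb F|\ge b+1$, then in time $\mathrm{poly}(|\Omega|)$ one can compute an $(m,3a+1)$-gluing system with $2m$ auxiliary variables. A lift can be evaluated in time $\mathrm{poly}(|\Omega|,|\bar x|)$, and its degree obeys the same bound.*

*Proof.* Identify $\Sigma$ with a subset of $\mathbb F$. The auxiliary variables are $w_1,\dots,w_m,w'_1,\dots,w'_m$, and $\varphi_z=w_z$. Put

$$p_{v,Y}=\sum_{z=1}^m v_zw_z+\sum_{z\in Y}w'_z .$$

Two such functions are congruent modulo $w_z$ exactly when the corresponding points lie on a common line in direction $z$. Let $t_z$ have one factor $y+p_{v,Y}|_{w_z=0}$ for each line in direction $z$, with multiplicity equal to the sum of $e_0$ on that line.

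For a nonnegative table $e$ let $Q_e=\prod_{\Omega}(y+p_{v,Y})^{e(v,Y)}$. By unique factorization, $Q_e\equiv t_z\pmod{w_z}$ if and only if $e$ and $e_0$ have the same line sums in direction $z$. This gives (G1).

If a monic product satisfies the congruence for two values of $z$, then each of its factors has the form $y+p_{v,Y}$, since every coefficient survives at least one of the two restrictions. So the product is some $Q_e$, and (G2) follows from Lemma 4.1.

Let

$$A=\prod_{S\subseteq[m],\ |S|\text{ even}}\Big(y+\sum_{z\in S}\varphi_z\Big),\qquad B=\prod_{S\subseteq[m],\ |S|\text{ odd}}\Big(y+\sum_{z\in S}\varphi_z\Big). \tag{3}$$

Adding or removing $z$ matches the factors of $A$ with those of $B$ modulo $\varphi_z$. The empty set gives $A(0)=0$. The singletons contribute $s$ to $B(0)$, and the other factors of $B(0)$ involve at least three variables. This proves (G3).

For $\emptyset\ne S\subseteq[m]$, let $T_S$ be obtained from $T_z$, for some $z\in S$, by setting $w_{z'}=0$ for all $z'\in S$. It does not depend on the choice of $z$, because its multiplicities are sums of $e_0$ over the coordinates in $S$. Then $T=\sum_{S\ne\emptyset}(-1)^{|S|+1}T_S$ is a lift: modulo $w_z$, all terms other than $T_{\{z\}}$ cancel in pairs. □

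For $b=2$ and $a=\lceil\log N\rceil$, the products $t_z$ have degree $d\le6^mN\le8^m$. So gluing from $m\geq\frac13\log d$ independent hyperplanes is NP-hard, whereas with $m\geq100\log d$ it takes polynomial time [KS09, Lemma A.4].

The second construction uses parallel hyperplanes. Its advantage is that the lift has only $m$ terms.

**Lemma 4.4.** *For every constant $m\ge4$ there is a constant $C$ such that if $|\mathbb F|\ge N^C$, then in time $\mathrm{poly}(N)$ one can compute an $(m,4)$-gluing system with auxiliary variables $w,w'_1,\dots,w'_m$ and $\varphi_z=w-\zeta_z$, for distinct $\zeta_z\in\mathbb F$. If $L_z(w)$ are the Lagrange polynomials of the points $\zeta_z$, then $T=\sum_zL_zT_z$ is a lift.*

*Proof.* Take $b=N$ and $a=1$. For scalars $\lambda_{z,\xi}$, with $z\in[m]$ and $\xi\in\Sigma$, let

$$p_{v,Y}=\sum_{z}\lambda_{z,v_z}\varphi_z+\sum_{z\in Y}w'_z,\qquad \pi_z(v)=\sum_{z'}\lambda_{z',v_{z'}}(\zeta_z-\zeta_{z'}).$$

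For distinct $z_1,z_2,z_3$ let $(c_1,c_2,c_3)=(\zeta_{z_2}-\zeta_{z_3},\,\zeta_{z_3}-\zeta_{z_1},\,\zeta_{z_1}-\zeta_{z_2})$. These numbers are nonzero, and $\sum_ic_i\,q(\zeta_{z_i})=0$ for every linear function $q(w)$.

Consider the following linear forms in the $\lambda$'s, over all choices of indices and strings, and all $S\subseteq[m]$:

$$\lambda_{z,1},\qquad\sum_{z'\in S}\lambda_{z',1}(\zeta_z-\zeta_{z'}),\qquad\pi_z(v)-\pi_z(v'),\qquad\sum_{i=1}^3c_i\,\pi_{z_i}(v^i).$$

There are $N^{O(m)}$ of them. We choose the $\lambda$'s so that every form that is not identically zero takes a nonzero value. This can be done one variable at a time, as each form excludes a single value of its last variable.

Define $t_z$ and $Q_e$ as before, now restricting to $\varphi_z=0$. Define $A$ and $B$ by (3), with $\lambda_{z,1}\varphi_z$ in place of $\varphi_z$. The first two kinds of forms give (G3). The third kind ensures that different lines in direction $z$ have different restrictions. So again $Q_e\equiv t_z\pmod{\varphi_z}$ if and only if $e$ and $e_0$ have the same line sums in direction $z$, and (G1) follows.

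For (G2), let $y+p$ be a factor of a monic product that satisfies the congruence for all $z$ in a set $Z$ of size four. It suffices to show that $p=p_{v,Y}$ for some $(v,Y)\in\Omega$. We have $p=q(w)+\sum_{z\in Y}w'_z$ for some $Y$, and $q(\zeta_z)=\pi_z(v^z)$ for some strings $v^z$, $z\in Z$. For any three elements of $Z$, the form $\sum_ic_i\pi_{z_i}(v^{z_i})$ vanishes at our $\lambda$'s, so it is identically zero. Hence, for each $z'$, the form

$$\sum_{i:\,z_i\ne z'}c_i(\zeta_{z_i}-\zeta_{z'})\,\lambda_{z',\,v^{z_i}_{z'}}$$

is identically zero. It has two or three terms, all with nonzero coefficients, so they all involve the same variable. Thus the symbol $v^z_{z'}$ is the same for all $z\in Z\setminus\{z'\}$. Call it $v_{z'}$. Then $q(\zeta_z)=\pi_z(v)$ for all $z\in Z$, and so $p=p_{v,Y}$.

The claim about the lift follows from the definition of $L_z$. □

## 5 Proofs of the Lower Bounds

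In this section we turn a gluing system into a polynomial that is hard to reconstruct. We first analyze arbitrary circuits for this polynomial, and then set the parameters in two ways.

### 5.1 The polynomial and its circuits

Fix an $(m,r)$-gluing system and a lift $T(\bar x,\bar w)$. Let $\bar u$ be new variables and let $c\ge1$. Let $\Lambda$ be the set of all sums of $c$ distinct variables of $\bar u$. We call its elements *labels*. Two labels are *disjoint* if they have no common variable. Define

$$U_A=\prod_{\ell\in\Lambda}A(\ell),\qquad U_B=\prod_{\ell\in\Lambda}B(\ell),\qquad U=\frac{U_A-U_B}{s},\qquad f=U\cdot T .$$

By (G3), $U$ is a polynomial. To evaluate it at a point, restrict to a line through the point on which $s$ is not identically zero, and divide univariate polynomials.

For $z\in[m]$ and $\ell\in\Lambda$ let $H_{z,\ell}$ be the affine subspace $\varphi_z=\ell=0$. Since $A(0)=0$, on this subspace

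$$f=-\frac{B(0)}{s}\cdot\prod_{\ell'\ne\ell}B(\ell')\cdot\prod_{x\in\bar x}t_z(x). \tag{4}$$

This is a nonzero product of linear functions. Its factors have the form $p(\bar w)$, $\ell'+p(\bar w)$ or $x+p(\bar w)$. Every label $\ell'\ne\ell$ is a factor, since $B(0)\equiv0\pmod{\varphi_z}$.

Now consider a $\Sigma\Pi\Sigma(K,D,\rho')$ circuit for $f$ over $\overline{\mathbb F}$, and let $R=C_K\theta(D)+1$. For each pair $(z,\ell)$, restrict the circuit to $H_{z,\ell}$, drop the gates that vanish, and apply Lemma 3.1. We obtain a gate $G=P\cdot h$, with space $V$, and a space $W_{z,\ell}$ of functions in all the variables, such that:

- $G$ does not vanish identically on $H_{z,\ell}$.
- $W_{z,\ell}$ is spanned by $V$, the auxiliary variables, and at most $R$ more functions, one of which is $\ell$.
- For $\sigma\notin W_{z,\ell}$, the restriction of $\sigma$ to $H_{z,\ell}$ has the same multiplicity in the restrictions of $P$ and of $f$.

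In the last item we may write $P$ rather than $G$ because the linear factors of the restriction of $h$ are restrictions of functions in $V$. We fix one such gate and space for each pair, and say that $G$ *serves* $(z,\ell)$.

If one gate serves $i$ given pairs, then the sum of their spaces has dimension at most

$$\rho'+|\bar w|+iR. \tag{5}$$

The next two lemmas show that such a sum must contain many labels and all of $\bar x$.

**Lemma 5.1.** *Suppose that $G$ serves $(z,\ell_0)$, $(z,\ell_1)$ and $(z,\ell_2)$, where the three labels are pairwise disjoint. Then $\ell_2\in W_{z,\ell_0}+W_{z,\ell_1}$.*

*Proof.* Assume otherwise. On $H_{z,\ell_1}$ the label $\ell_2$ divides $f$, and hence it divides $P$. So, up to a scalar, $P$ has a factor $\sigma=\ell_2+\beta\ell_1+\beta'\varphi_z$. We have $\beta\ne0$, since $G$ does not vanish on $H_{z,\ell_2}$.

By our assumption $\sigma\notin W_{z,\ell_0}$. Therefore $\sigma$ divides $f$ on $H_{z,\ell_0}$. But $\sigma$ involves $2c$ variables of $\bar u$ that do not appear in $\ell_0$, while every factor in (4) involves at most $c$ such variables. Adding multiples of $\ell_0$ and $\varphi_z$ does not change this number, so we have a contradiction. □

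**Lemma 5.2.** *Let $Z\subseteq[m]$ have size $r$. Suppose that for every $z\in Z$ the gate $G$ serves two different pairs $(z,\ell_z)$ and $(z,\ell'_z)$, and let $W$ be the sum of the $2r$ corresponding spaces. If there is no matching, then $W$ contains all the variables of $\bar x$.*

*Proof.* Suppose that $x\in\bar x$ is not in $W$. Let $Q(x)$ be the monic product formed by the factors of $P$ that are proportional to functions of the form $x+p(\bar w)$. We show that $Q\equiv t_z\pmod{\varphi_z}$ for every $z\in Z$, contradicting (G2).

Fix $z\in Z$. No function $x+p(\bar w)$ lies in $W$. So on $H_{z,\ell_z}$ each such function has the same multiplicity in $P$ as in $f$, and by (4) this is its multiplicity in $t_z(x)$.

It remains to check that only factors of $Q$ contribute to these multiplicities. Up to a scalar, a contributing factor of $P$ has the form $\sigma=x+p(\bar w)+\beta\ell_z$. As $\sigma\notin W$, it divides $f$ on the second subspace $H_{z,\ell'_z}$. By (4), this forces $\beta\ell_z$ to be a multiple of $\ell'_z$. Hence $\beta=0$. □

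### 5.2 Three gates

We need one simple fact about the labels.

**Lemma 5.3.** *Let $|\bar u|=n$ and let $0<\eta<1$ satisfy $\eta n>c$. If a space $W$ meets $\mathrm{span}(1,\bar u)$ in dimension at most $(1-\eta)n$, then it contains at most a $(1-\eta)^c+1/(\eta n)$ fraction of $\Lambda$.*

*Proof.* There is a set $S\subseteq\bar u$ of at least $\eta n$ variables that are independent modulo $W$. A random label avoids $S$ with probability at most $(1-\eta)^c$. Otherwise, condition on its variables outside $S$. Its variables inside $S$ form a uniform subset of a fixed size between $1$ and $c$. There are at least $|S|$ such subsets, and at most one of them gives a label in $W$. □

*Proof of Theorem 1.* Use Lemma 4.3 with $b=\min(N,|\mathbb F|-1)$, $a=\lceil\log_bN\rceil$, $r=3a+1$ and $m=Kr$. Then $|\Omega|=N^{O(K)}$. We always have $r=O(\log N)$, and $r=4$ when $|\mathbb F|>N$. So in each case of the theorem, by taking $C$ large, we may assume that $\rho/(r\theta(D))$ exceeds any given function of $K$ and $\epsilon$.

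Let $\eta=\epsilon/2$, and fix $c$ with $(1-\eta)^c\le1/(4K)$. Take $|\bar u|=|\bar x|=n=\rho-2m$. Then $f$ has at most $2\rho$ variables, and it can be evaluated in time $\mathrm{poly}(N,\rho)$.

If there is a matching, let $P=\prod_{x\in\bar x}Q(x)$, with $Q$ as in (G1). Then $s$ divides $T-P$, and (1) is a circuit with three gates, of degree $\mathrm{poly}(N,\rho)$ and width $n+2m=\rho$.

Suppose that there is no matching, and that $f$ has a $\Sigma\Pi\Sigma(K,D,\rho')$ circuit. For each $z$, some gate serves $(z,\ell)$ for at least a $1/K$ fraction of the labels $\ell$. Since $m=Kr$, a single gate $G$ does so for all $z$ in a set $Z$ of size $r$.

A given label shares a variable with at most a $c^2/n$ fraction of $\Lambda$. So for each $z\in Z$ we can pick disjoint labels $\ell_z,\ell'_z$ such that $G$ serves $(z,\ell_z)$ and $(z,\ell'_z)$. Let $W$ be the sum of the $2r$ corresponding spaces.

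By Lemma 5.1, $W$ contains at least a $1/K-2c^2/n$ fraction of $\Lambda$. For large $n$ this exceeds $(1-\eta)^c+1/(\eta n)$. So by Lemma 5.3, $W$ meets $\mathrm{span}(1,\bar u)$ in dimension more than $(1-\eta)n$. It also contains $\bar w$, and by Lemma 5.2 it contains $\bar x$. Comparing with (5), we get

$$\rho'>(2-\eta)n-2rR\ \ge\ (2-\epsilon/2)\rho-4Kr-2rR\ \ge\ (2-\epsilon)\rho .$$

The last inequality holds because $4Kr+2rR=O_K(r\theta(D))$. □

### 5.3 Many gates

*Proof of Theorem 2.* Let $M=\gamma+2\le3\gamma$ and $m=\lfloor k/(4M)\rfloor$. Since $k\ge48\gamma$, we have $m\ge4$ and $m\ge k/(15\gamma)$. Use the gluing system and the lift of Lemma 4.4, and take $c=1$, so that the labels are the variables of $\bar u$.

Let $n=\rho-m-1$. Let $\bar u$ consist of $2mM$ blocks of $n$ variables, and $\bar x$ of $M$ such blocks. Then $f$ has at most $k\rho$ variables, and it can be evaluated in time $\mathrm{poly}(N,\rho)$.

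Suppose that there is a matching, and let $Q$ be as in (G1). Let $A_i$ and $B_i$ be the products of $A(u)$ and of $B(u)$ over the $i$-th block of $\bar u$. Let $Q_i$ and $t_{z,i}$ be the products of $Q(x)$ and of $t_z(x)$ over the $i$-th block of $\bar x$. Put $P=\prod_iQ_i$. By telescoping, and using $\sum_zL_z=1$,

$$U\cdot P=\sum_{i=1}^{2mM}\Big(P\prod_{j<i}A_j\prod_{j>i}B_j\Big)\cdot\frac{A_i-B_i}{s},$$

$$U\cdot(T-P)=(U_A-U_B)\sum_{z=1}^m\sum_{i=1}^M\Big(\prod_{j<i}t_{z,j}\prod_{j>i}Q_j\Big)\cdot\frac{L_z\,(t_{z,i}-Q_i)}{s}.$$

Each fraction is a polynomial, since $L_z$ is a scalar multiple of $s/\varphi_z$. Each depends only on $\bar w$ and one block, that is, on $\rho$ variables. So $f$ is a sum of $2mM+2mM\le k$ gates of width $\rho$ and degree $\mathrm{poly}(N,\rho)$.

Suppose now that there is no matching, and that $f$ has a circuit with $k'$ gates, degree $D$ and width $\gamma\rho$. We may assume that $k'\le k^2$, and apply Section 5.1 with $K=k^2$. By (5), the spaces of up to eight pairs served by one gate have a sum of dimension at most

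$$\gamma n+(\gamma+1)(m+1)+8R .$$

For $C$ large, this is less than $Mn=|\bar x|$, and also $m\le n$.

By Lemma 5.2, for each gate there are at most three values of $z$ for which it serves more than one pair $(z,\ell)$. For such a $z$, Lemma 5.1 puts all the labels that it serves in a space of dimension less than $Mn$. The labels are distinct variables, so there are fewer than $Mn$ of them.

Thus every gate serves at most $3Mn+m\le4Mn$ pairs. There are $2m^2Mn$ pairs in all, so

$$k'\ge \frac{m^2}{2}\ge\frac{k^2}{450\gamma^2}. \qquad\square$$

*Proof of Corollary 4.* Let $\rho=\lceil\log N\rceil^t$, where the constant $t>2$ is larger than the exponent of the additive polylogarithmic term. The degrees $d$ and $D$ are then $\mathrm{poly}(N)$. So for large $N$ the conditions on $\rho$ in Theorems 1 and 2 hold, and the additive term is $o(\rho)$.

If item 1 fails, use Theorem 1 with any $0<\epsilon<\min(1,2-\gamma)$. If item 2 fails, use Theorem 2 with $\lceil\gamma\rceil+1<\sqrt k/22$ in place of $\gamma$, over a field of size $\mathrm{poly}(N)$.

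Run the algorithm on $f$ for its allotted time, which is quasi-polynomial in $N$. Accept if it outputs a circuit with the promised parameters that agrees with $f$ at a random point over a large enough extension field. This decides 3DM with high probability. □

## 6 Reconstruction with Width $k\rho+\mathrm{polylog}(d)$

In this section we prove Theorem 3. The idea is to make the nonlinear terms constant by a substitution from an extension field, so that Theorem 2.3 is applied with width zero.

*Proof of Theorem 3.* Extend $\mathbb F$, if necessary, so that Theorem 2.3 applies. To *guess* an object means to try all possibilities. Each guess below has $\exp(\mathrm{poly}(\rho,\log d,\log|\mathbb F|))$ possibilities, and we stop any branch that exceeds its time bound.

**Step 1: Reducing the number of variables.** Let $\mathcal C$ be the hidden circuit, and let $\mathcal C'$ be the output of Theorem 2.3. Partition the gates of $\mathcal C-\mathcal C'$ into minimal vanishing sums. Guess the induced partition of $\mathcal C'$, and the number $k_i$ of gates of $\mathcal C$ in the $i$-th part. Parts with $k_i=0$ sum to zero and are dropped.

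Fix a part, and let $S^*$ be the space that Theorem 2.2 gives for it. Its dimension is $\mathrm{poly}(\rho,\log d)$. Let $S\subseteq S^*$ be spanned by the spaces of the $\mathcal C'$-gates of this part, together with those of their linear factors that lie in $S^*$. We can guess $S$ by guessing a basis among these factors.

Let $\Pi$ be the product of the linear factors outside $S$ of one of these $\mathcal C'$-gates. These are exactly its factors outside $S^*$, so $\Pi$ divides the linear part of every gate in this part. Dividing the sum of the $\mathcal C'$-gates by $\Pi$ gives a polynomial $g\in\mathbb F[S]$, whose coefficients we compute. We discard the guess if some quotient is not in $\mathbb F[S]$.

Now divide the $k_i$ hidden gates by $\Pi$ and project the variables onto $S$. This shows that $g$ has a $\Sigma\Pi\Sigma(k_i,d-\deg\Pi,\rho)$ circuit in $\dim S$ variables. It suffices to find, for each part, a circuit for $g$ with this top fan-in and degree, and with the required width.

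**Step 2: Finding the linear factors.** Write $g=\sum_jG_j$, where $G_j$ has the space $V_j$ and no nonempty subsum vanishes. Guess $V=\sum_jV_j$. Choose coordinates $(\bar y,\bar y')$ in which $\bar y$ is a basis of $V$, so that $|\bar y|\le k\rho$.

Let $\mathbb K$ be the smallest extension of $\mathbb F$ with more than $2^kd+|\mathbb F|^{k\rho+1}$ elements. There is a value $\bar\alpha$ for $\bar y$, over $\mathbb K$, such that no nonzero $\mathbb F$-linear function of $\bar y$ vanishes at $\bar\alpha$, and no nonempty subsum of the $G_j$ becomes zero. Indeed, it suffices to avoid the zeros of one nonzero polynomial of degree less than $|\mathbb K|$. Guess $\bar\alpha$.

The polynomial $g(\bar\alpha,\bar y')$ has a circuit of width zero over $\mathbb K$. So Theorem 2.3 gives a circuit $\mathcal C''$ for it, of width $\mathrm{polylog}(d)$. Partition the difference of the two circuits into minimal vanishing sums. The part containing $G_j(\bar\alpha,\cdot)$ also contains a gate $G''_j$ of $\mathcal C''$, which we guess. By Theorem 2.2, these two gates agree outside a space $X_j$ over $\mathbb K$, of dimension $\mathrm{polylog}(d)$.

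Let $W_j$ be spanned by $V$ and the $\mathbb F$-linear forms in $\bar y'$ that lie in $X_j$. Then $\dim W_j\le k\rho+\mathrm{polylog}(d)$. Guess $W_j$.

If an $\mathbb F$-linear function $\sigma$ is not in $W_j$, then $\sigma(\bar\alpha,\cdot)\notin X_j$. Moreover, suppose that $\sigma(\bar\alpha,\cdot)=\beta\,\tau(\bar\alpha,\cdot)$ for an $\mathbb F$-linear function $\tau$. Comparing the coefficients of $\bar y'$ gives $\beta\in\mathbb F$, and then $\sigma=\beta\tau$ by the choice of $\bar\alpha$. Therefore

$$\mathrm{mult}_\sigma(G_j)=\mathrm{mult}_{\sigma(\bar\alpha,\cdot)}(G''_j)\qquad\text{for all }\sigma\notin W_j .$$

By going over all $\sigma$ we compute the product $P^*_j$ of the linear factors of $G_j$ outside $W_j$.

**Step 3: Finding the nonlinear terms.** For the correct guesses $G_j/P_j^*\in\mathbb F[W_j]$. So the equation

$$g=\sum_jP^*_j\,h^*_j,\qquad h^*_j\in\mathbb F[W_j],\qquad\deg(\Pi P^*_jh^*_j)\le d,$$

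has a solution. It is a linear system in the coefficients of the $h_j^*$, of size $\exp(\mathrm{poly}(\rho,\log d))$, and we solve it. Any solution, in any branch, gives a circuit for $g$ with the required parameters. □
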